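# Age of information scheduling over shared unreliable channels: Sharp growth conditions and a dichotomy for Whittle's policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the no-buffer Age of Information (AoI) model with random arrivals and unreliable channels, the Whittle index is known in closed form for nondecreasing costs that obey a growth condition. That condition concerns one user with its own channel, and it involves the arrival probability $\lambda$ and the success probability $\mu$ only through $p=\lambda\mu$. We ask what it guarantees when $N$ users share $M$ channels. We assume $0<p<1$ for every user and treat both average and discounted costs.

We prove that Whittle's policy has finite cost for all such cost functions if and only if $M\ge2$ or each user with deterministic arrivals has a strictly larger $p$ than all other users. In that case, its cost is within a factor of optimal that depends on the system parameters but not on the cost functions. Otherwise no such factor exists, even for threshold-type costs.

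For one channel, we determine exactly which costs of order $i^{-b}e^{\alpha i}$ at age $i$ admit a finite-cost policy. When the values of $p$ are distinct, we also determine, up to constants, the best AoI tails that all users can have at once. Both answers involve an explicit exponent in which $\lambda$ and $\mu$ enter separately.

## 1. Introduction

The *Age of Information* (AoI) of a user is the time since its latest received update was generated [2]. The harm caused by stale data is often far from linear in the AoI. A deadline gives a threshold-type cost, and remote estimation of an unstable process gives an exponential one. With such costs, performance is governed by rare long periods without a delivery.

### 1.1. The Single-User Growth Condition and Channel Sharing

Niño-Mora [1] studied a no-buffer model in which user $n$ has a fresh packet with probability $\lambda_n$ in each slot, and an attempted transmission succeeds with probability $\mu_n$. He proved indexability in the sense of Whittle [3] and evaluated the index for all nondecreasing costs with
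$$\sum_i c_n(i)(1-\lambda_n\mu_n)^i<\infty .$$
This condition says that user $n$ would have finite average cost on a channel of its own. Does it make the cost of Whittle's policy finite in the $N$-user problem? Does it make the cost of any policy finite?

The answer depends on the reason for lost opportunities, which the condition does not record. Consider two users and one channel, with
$$\lambda_1\mu_1=\tfrac34,\qquad \lambda_2\mu_2=\tfrac12,\qquad c_1(i)\asymp 4^i/i^2,\qquad c_2(i)\asymp 2^i/i^b .$$
The growth condition reads $b>1$. We show that this suffices, under Whittle's policy, whenever $\lambda_2<1$. If instead $\lambda_1=\lambda_2=1$, a policy with finite average cost exists if and only if $b>1+\log_2 3$.

### 1.2. Related Prior Work: Performance Guarantees, Finite Cost and AoI Tails

For linear costs, Kadota et al. [4] gave a performance guarantee for Whittle's policy, and Hsu et al. [5] proved its optimality for identical users with random arrivals and reliable channels. Maatouk et al. [7] and Kriouile et al. [8] proved many-user asymptotic optimality for linear costs under additional conditions.

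Tripathi and Modiano [6] treated general costs with deterministic arrivals and introduced the growth condition for that case. They proved that Whittle's policy is optimal for two users with reliable channels, and asked whether it is within a constant factor of optimal in general.

For remote estimation of several processes, Wu et al. [10] noted that the single-user conditions are necessary for finite cost. Their sufficient condition partitions the unstable processes into at most $M$ groups. Within each group, the fastest cost growth must be compatible with the worst channel.

The closest tail result that we know is due to Srivastava et al. [9], for deterministic arrivals and one channel. They showed that the largest AoI reaches $x$ with probability $O(x^N(1-p_{\min})^x)$ under the oldest-first policy, and at least $(1-p_{\min})^x$ under any policy.

We use the standard tools of geometric drift [12] and change of measure. Our policy in Section 5.2 adds a sublinear correction to an AoI analogue of the largest-weighted-delay-first rule of Stolyar and Ramanan [11].

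### 1.3. Contributions over Prior Work

The following results assume $0<\lambda_n\mu_n<1$ and hold under both cost criteria.

1. We characterize the systems in which Whittle's policy has an approximation ratio independent of the cost functions (Theorem 1). They include all systems with $M\ge2$ and all systems with every $\lambda_n<1$. In every other system the ratio is unbounded. In particular, the two-user optimality theorem of [6] has no constant-factor counterpart when both channels are unreliable.
2. For one channel and distinct values of $\lambda_n\mu_n$, we find the exact polynomial factor that sharing adds to each user's best possible AoI tail (Theorem 2).
3. For one channel and costs of order $i^{-b}e^{\alpha i}$, we give a necessary and sufficient condition for finite optimal cost (Theorem 3).

**Table 1.** Comparison with prior work.

| Question | Prior work | This paper |
|---|---|---|
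| Guarantee for Whittle's policy | Linear costs [4,5,7,8]; two reliable users [6] | General costs, with an exact condition on the system |
| AoI tails on one channel | Largest AoI, up to a factor $x^N$ [9] | Every user's AoI, up to a constant, for distinct $\lambda_n\mu_n$ |
| Finite optimal cost | One user [6]; separate necessary and sufficient conditions [10] | Exact criterion for exponential-polynomial costs |

### 1.4. Structure of the Paper

Section 2 presents the model, and Section 3 states the results. Section 4 proves the guarantee for Whittle's policy. Section 5 analyzes AoI tails and proves Theorems 2 and 3. Section 6 completes the proof of Theorem 1. Section 7 examines parameter dependence and special costs, and Section 8 concludes. An appendix contains a counting lemma.

## 2. System Model and Whittle's Index Policy

There are $N$ users and $1\le M<N$ channels. In slot $t=0,1,\dots$, user $n$ has a packet if $B_n(t)=1$, and an attempt to transmit it succeeds if $S_n(t)=1$. These variables are independent Bernoulli with means $\lambda_n$ and $\mu_n$. Put
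$$Z_n(t)=B_n(t)S_n(t),\qquad p_n=\lambda_n\mu_n,\qquad q_n=1-p_n .$$
We assume throughout that $0<p_n<1$.

A policy attempts at most $M$ of the available packets in each slot, and packets are never stored. It may randomize, and it may use past and current arrivals and the outcomes of past attempts. The AoI starts at $X_n(0)=1$. It becomes $1$ after a delivery to user $n$ and otherwise increases by one. We call $\mathbf X=(X_n)$ the *state*.

We treat the two criteria together. Fix $0<\beta\le1$. For a horizon $T$, let $w_t=\beta^t/\sum_{u<T}\beta^u$ for $t<T$, and $w_t=0$ otherwise. Then
$$w_{t+s}\le\beta^sw_t,\qquad\text{with equality if }t+s<T. \tag{1}$$
Write $\bar P_T(A)=\sum_tw_tP(\mathbf X(t)\in A)$, with expectation $\bar E_T$. We omit $T$ from bounds that hold for every $T$. The cost of policy $\pi$ is
$$F^\pi=\limsup_{T\to\infty}\bar E_T\sum_nc_n(X_n),$$
and $F^*=\inf_\pi F^\pi$. Thus $F^\pi$ is the average cost if $\beta=1$, and $1-\beta$ times the discounted cost if $\beta<1$. Define
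$$r_n=-\log(\beta q_n),\qquad \Delta_n(k)=c_n(k+1)-c_n(k),\qquad \sigma_i=\beta+\dots+\beta^i .$$

**Assumption 1.** Each $c_n$ is nonnegative and nondecreasing, and $\sum_ic_n(i)e^{-r_ni}<\infty$.

For $\beta=1$ this is the assumption of [1], and for $\beta<1$ it is weaker.

Let $\hat X_n$ be the AoI on a dedicated channel, which is reset whenever $Z_n=1$. Then $\hat X_n\le X_n$ under every policy. Moreover, $\bar P_T(\hat X_n>k)=q_n^k\sum_{t\ge k}w_t$ is at most $e^{-r_nk}$ and tends to that value as $T\to\infty$. Hence
$$F^*\ge F^0:=\sum_n\Big[c_n(1)+\sum_{k\ge1}\Delta_n(k)e^{-r_nk}\Big], \tag{2}$$
and the summability in Assumption 1 is equivalent to $F^0<\infty$.

The Whittle index obtained in [1, Sections 4 and 5] is
$$m_n(i)=\mu_n\Big[\sigma_i(1-\beta q_n)\sum_{l\ge1}(\beta q_n)^{l-1}c_n(i+l)-\sum_{l=1}^i\beta^lc_n(l)\Big].$$
We take this formula as the definition of the index under Assumption 1. Substituting $c_n(i)=c_n(1)+\sum_k\Delta_n(k)1_{\{i>k\}}$ gives
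$$m_n(i)=\mu_n\sum_{k\ge1}\Delta_n(k)\,\sigma_{\min(i,k)}\,e^{-r_n(k-i)^+}. \tag{3}$$

An *index policy* ranks all users by the indices of their current ages, breaking ties in a fixed order. It attempts the packets of the $M$ highest-ranked users that have one, or all packets if there are fewer than $M$. *Whittle's policy* uses the indices $m_n$, and its cost is denoted by $F^W$.

The letter $C$ denotes a constant that may change from line to line and never depends on ages or on $T$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## 3. Main Results

Consider the following condition on the system.

> **(R)** Either $M\ge2$, or every user $n$ with $\lambda_n=1$ satisfies $p_n>p_j$ for all $j\ne n$.

**Theorem 1.** *Fix $N$, $M$, $\beta$ and all $\lambda_n,\mu_n$. The following are equivalent.*

*(a) Condition (R) holds.*

*(b) There is $K<\infty$ such that $F^W\le KF^0$ for all costs satisfying Assumption 1.*

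*(c) There is $K<\infty$ such that $F^W\le KF^*$ for all costs satisfying Assumption 1.*

*(d) $F^W<\infty$ for all costs satisfying Assumption 1.*

*If (R) fails, then $F^W/F^*$ is unbounded even over the threshold-type costs $c_n(i)=a_n1_{\{i>k\}}$ with $a_n\ge0$.*

The other two results concern $M=1$. Given rates $0<\alpha_n\le r_n$, call user $n$ *critical* if $\alpha_n=r_n$, and *blocking* if it is critical and $\lambda_n=1$. For a blocking user, define
$$\gamma_n=\sum_{j:\ \alpha_j>r_n}\frac{\log(1-p_n/\mu_j)}{\log(1-r_n/\alpha_j)}. \tag{4}$$
Each term is finite and positive, because $\alpha_j>r_n$ implies $\mu_j\ge p_j>p_n$. For all other users, put $\gamma_n=0$.

**Theorem 2.** *Let $M=1$, let the $p_n$ be distinct, and take $\alpha_n=r_n$ for all $n$.*

*(a) Some index policy satisfies $\bar P(X_n>x)\le Cx^{\gamma_n}e^{-r_nx}$ for all $n$ and $x\ge1$.*

*(b) Suppose that a policy satisfies $\bar P(X_n>x)\le Cx^Ce^{-r_nx}$ for all $n$ and $x\ge1$. Then, for all $n$ and $2\le x\le T/2$,*
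$$\bar P_T(X_n>x)\ge C^{-1}x^{\gamma_n}e^{-r_nx}.$$

**Theorem 3.** *Let $M=1$, and let $c_n(i)\asymp i^{-b_n}e^{\alpha_ni}$, with $\alpha_n>0$, satisfy Assumption 1. Then $F^*<\infty$ if and only if*
$$\max_{n\in\mathcal H}\,(b_n-\gamma_n)>|\mathcal H| \tag{5}$$
*for every nonempty set $\mathcal H$ of blocking users with a common value of $p_n$.*

For these costs, Assumption 1 requires $\alpha_n\le r_n$, with $b_n>1$ for critical users. When the $p_n$ are distinct, (5) raises this requirement to $b_n>1+\gamma_n$.

Formula (4) has a simple interpretation. During a long outage of a blocking user $n$, each user $j$ in the sum must still be served. Its deliveries can be spaced geometrically, with ratio $1/(1-r_n/\alpha_j)$, but no more sparsely. Each of them multiplies the probability of the outage by $1/(1-p_n/\mu_j)$. A user with random arrivals avoids this loss, since the others can use the slots in which it has no packet.

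## 4. Drift Analysis: Whittle's Policy under Condition (R)

We first compare an index policy with dedicated channels.

**Lemma 1.** *Under any index policy,*
$$\bar P(X_n>k)\le e^{-r_nk}+\bar E\big[e^{-r_n(k-X_n)^+};\ n\text{ is not ranked first}\big].$$

*Proof.* The first term bounds $\bar P(\hat X_n>k)$. Suppose that $X_n(t)>k\ge\hat X_n(t)$. Then there is a last slot $t-s<t$ with $Z_n=1$, and user $n$ had no delivery in it. So $n$ was not ranked first in that slot, and $X_n(t-s)>k-s$.

The event that $t-s$ is the last such slot has probability $p_nq_n^{s-1}$ and is independent of $\mathbf X(t-s)$. Multiply by $w_t$, sum over $t$ and $s$, and apply (1). The claim follows from
$$\sum_{s>l}\beta^sp_nq_n^{s-1}=\frac{\beta p_n}{1-\beta q_n}\,e^{-r_nl}\le e^{-r_nl}. \qquad\square$$

The loss from sharing is therefore controlled by the second largest of the current indices $m_n(X_n)$, which we denote by $m_{(2)}$.

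**Lemma 2.** *Under (R), there is a constant $K_0$, independent of the costs, such that Whittle's policy satisfies $\bar E\,m_{(2)}\le K_0\max_nm_n(1)$.*

*Proof.* No constant in this proof depends on the costs. Let $H=\max_nm_n(1)$. If $H=0$, all indices vanish by (3), so assume $H>0$.

*Index growth.* Set
$$\xi_n(0)=0,\qquad \xi_n(i)=\log\max\{1,m_n(i)/H\},\qquad d_n(i)=\xi_n(i)-\xi_n(i-1).$$
Termwise comparison in (3) gives $m_n(i-1)\le m_n(i)\le\frac i{i-1}e^{r_n}m_n(i-1)$ for $i\ge2$. Hence $d_n(1)=0$, and $0\le d_n(i)\le r_n+1/(i-1)$ for $i\ge2$. With $\bar r=1+\max_nr_n$, we have $\xi_n(i)\le\bar r(i-1)$, and therefore
$$0\le d_n(i)\le\min\{\bar r,\ r_n+\bar r/\xi_n(i)\}. \tag{6}$$

*Choice of constants.* If users $a$ and $b$ are ranked first and second, the probability that neither has a delivery is
$$q_{ab}=\begin{cases}q_aq_b,&M\ge2,\\ q_a-(1-\lambda_a)p_b,&M=1.\end{cases}$$
Thus $q_{ab}<q_a$ unless $M=1$ and $\lambda_a=1$, in which case (R) gives $r_b<r_a$. Choose $\kappa\in(0,1)$ such that $r_b<\kappa r_a$ for all these exceptional pairs. For a sufficiently small $\delta\in(0,1/2)$, the numbers $\theta'=1-\kappa\delta$ and $\theta=(1+\theta')/2$ satisfy, for all $a\ne b$,
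$$\beta q_ae^{\theta r_a}<1,\qquad \beta q_{ab}e^{\theta'r_a+\delta r_b}=\frac{q_{ab}}{q_a}e^{\delta(r_b-\kappa r_a)}<1. \tag{7}$$
Choose $\varepsilon>0$ so that both quantities remain below $1$ after multiplication by $e^{\varepsilon N\bar r}$. Note that $\theta'+\delta>1$ and $\theta'>\delta$.

*Drift.* Define
$$\Phi(\mathbf z)=\max_{a\ne b}\max\{\theta z_a,\ \theta'z_a+\delta z_b\}+\varepsilon\sum_nz_n,\qquad V(\mathbf x)=\exp\Phi\big((\xi_n(x_n-1))_n\big).$$
Fix the current state $\mathbf x$, put $z_n=\xi_n(x_n)$, and let $a,b$ be the first two users in the ranking. This pair attains the maximum in $\Phi(\mathbf z)$. The next state $\mathbf X'$ satisfies
$$\log V(\mathbf X')\le\Phi(\mathbf z)-\varepsilon\sum_{n\text{ delivered}}z_n .$$
Also, $\Phi(\mathbf z)-\log V(\mathbf x)$ is at most the value at $(d_n(x_n))_n$ of the linear form that attains $\Phi(\mathbf z)$.

If $\theta z_a\ge\theta'z_a+\delta z_b$, then (6) yields
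$$\frac{\beta EV(\mathbf X')}{V(\mathbf x)}\le\beta e^{\theta r_a+\bar r/z_a+\varepsilon N\bar r}\,(q_a+e^{-\varepsilon z_a}).$$
Otherwise $z_b>(\theta-\theta')z_a/\delta$, and
$$\frac{\beta EV(\mathbf X')}{V(\mathbf x)}\le\beta e^{\theta'r_a+\delta r_b+2\bar r/z_b+\varepsilon N\bar r}\,(q_{ab}+e^{-\varepsilon z_b}).$$
By (7), the applicable bound is at most a fixed $\rho<1$ once $z_a$ exceeds a constant. For smaller $z_a$, $V(\mathbf X')$ is bounded. Hence $\beta EV(\mathbf X')\le\rho V(\mathbf x)+C$ in every state.

The numbers $v_t=\beta^tEV(\mathbf X(t))$ thus satisfy $v_0=1$ and $v_{t+1}\le\rho v_t+C\beta^t$. Summation gives $\bar EV\le(1+C)/(1-\rho)$. Finally, $\theta'+\delta>1$ and (6) give
$$m_{(2)}/H\le e^{z_b}\le e^{\Phi(\mathbf z)}\le CV(\mathbf x).\qquad\square$$

**Proposition 1.** *Under (R), $F^W\le KF^0$ for all costs satisfying Assumption 1, with $K$ independent of the costs.*

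*Proof.* Multiply the inequality of Lemma 1 by $\Delta_n(k)$ and sum over $k$ and $n$. By (3),
$$\sum_k\Delta_n(k)e^{-r_n(k-i)^+}\le\frac{m_n(i)}{\beta\mu_n}.$$
A user that is not ranked first has index at most $m_{(2)}$. Therefore
$$\bar E\sum_nc_n(X_n)\le F^0+\sum_n\frac{\bar E\,m_{(2)}}{\beta\mu_n}.$$
Now apply Lemma 2 and the bound $m_n(1)\le F^0/q_n$, which follows from (2) and (3). $\square$

## 5. Tail Analysis: A Single Channel

Throughout this section, $M=1$.

### 5.1. A Lower Bound for Arbitrary Policies

Let $\mathcal H$ be a set of $h\ge1$ users with $\lambda_n=1$ and a common $\mu_n=p$. Write $q=1-p$ and $r=-\log(\beta q)$. Let $\mathcal J$ be a possibly empty set of users with given rates $r<\alpha_j\le r_j$, and put
$$\kappa_j=1-\frac r{\alpha_j},\qquad \zeta_j=1-\frac p{\mu_j},\qquad \gamma=\sum_{j\in\mathcal J}\frac{\log\zeta_j}{\log\kappa_j}.$$

Consider a window of $x\ge2h$ consecutive slots, numbered $1,\dots,x$, and condition on the preceding history. We may generate the outcomes of attempts by reading successive entries of independent Bernoulli lists. We use one common list for $\mathcal H$ and one list for each other user. Define a second law $Q$, for the same policy, by two changes:

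- The list of each $j\in\mathcal J$ has success probability $(\mu_j-p)/q$.
- The common list has exactly $h-1$ successes, at a uniformly chosen subset of its first $\lfloor x/2\rfloor$ positions.

Let $U$ be the event that some user of $\mathcal H$ has no delivery in the window. Then $Q(U)=1$.

Let $\ell_j(u)$ be the number of consecutive window slots, ending with slot $u$, without a delivery to $j$. For $D\ge1$, define
$$G=\big\{\ell_j(u)\le(r/\alpha_j)u+D\sqrt u\ \text{ for all }j\in\mathcal J,\ u\le x\big\}.$$

**Lemma 3.** *The following bounds hold with constants independent of $x$, the policy and the preceding history.*

*(a) $Q(A)\le Cq^{-u}P(A)$ for every event $A$ determined by the first $u$ slots. Here $C$ does not depend on $D$.*

*(b) $P(U)\ge C^{-1}\big(Q(G)-\tfrac14\big)\,x^{\gamma+h-1}q^x$.*

*Proof.* Suppose that the first $u$ slots consist of $a$ attempts for $\mathcal H$, $a_j$ attempts for each $j\in\mathcal J$, and $a_0$ other slots. Let $L_j$ be the number of deliveries to $j$.

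A failed attempt for $j$ contributes $1/q$ to the likelihood ratio, and a successful one contributes $\zeta_j/q$. Let $\chi$ be the $Q$-probability of the prefix read from the common list. If $\chi>0$, this prefix has at most $h-1$ successes, so its $P$-probability is at least $q^a/C$. Hence, on histories of length $u$,
$$\frac{dQ}{dP}\le C\chi\,q^{-u}\,q^{a_0}\prod_{j\in\mathcal J}\zeta_j^{L_j}. \tag{8}$$
This proves (a).

For (b), take $u=x$. Let $G'$ be the event that, for every $j\in\mathcal J$ and every $l$, the first $l$ entries of the list of $j$ contain at least $l/C-C$ successes. By the strong law of large numbers, $Q(G')\ge3/4$ for a suitable $C$. We bound (8) on $G\cap G'$.

If $a<x/2$, then $a_0+\sum_ja_j>x/2$. On $G'$, the bound (8) is then at most $Cq^{-x}e^{-x/C}$.

If $a\ge x/2$, then $\chi\le\binom{\lfloor x/2\rfloor}{h-1}^{-1}\le Cx^{1-h}$. Let $t_1<\dots<t_{L_j}$ be the slots of the deliveries to $j$, and put $t_0=0$ and $t_{L_j+1}=x+1$. On $G$,
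$$t_i\ge\kappa_jt_{i+1}-(D+1)\sqrt{t_{i+1}}.$$
Lemma A(a) in the appendix gives $L_j\ge\log x/\log(1/\kappa_j)-C$, so $\prod_j\zeta_j^{L_j}\le Cx^{-\gamma}$.

In both cases, $dQ/dP\le Cq^{-x}x^{-(\gamma+h-1)}$. The histories in $U$ with this property therefore have $Q$-probability at least $Q(G)-1/4$, which proves (b). $\square$

**Proposition 2.** *Suppose that a policy satisfies $\bar P(X_j>x)\le Cx^Ce^{-\alpha_jx}$ for all $j\in\mathcal J$ and $x\ge1$. Then*
$$\sum_{n\in\mathcal H}\bar P_T(X_n>x)\ge C^{-1}x^{\gamma+h-1}e^{-rx},\qquad 2h\le x\le T/2.$$

*Proof.* Let $g_t$ be the expectation of $Q(G)$ for the window starting at time $t$. Since $X_j(t+u)>\ell_j(u)$, Lemma 3(a) and (1) give
$$\begin{aligned}\sum_{t<T-x}w_t(1-g_t)&\le C\sum_{j\in\mathcal J}\sum_{u\ge1}e^{ru}\,\bar P_T\big(X_j>(r/\alpha_j)u+D\sqrt u\big)\\&\le C\sum_{j\in\mathcal J}\sum_{u\ge1}(Du)^Ce^{-\alpha_jD\sqrt u}.\end{aligned}$$
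Fix $D$ so large that the right side is at most $1/8$. The weights are nonincreasing, so $\sum_{t<T-x}w_t\ge1/2$. It follows that
$$\sum_{t<T-x}w_t\big(g_t-\tfrac14\big)\ge\tfrac14 .$$
On $U$, some $n\in\mathcal H$ has $X_n(t+x)>x$. Lemma 3(b) and $w_{t+x}=\beta^xw_t$ complete the proof. $\square$

### 5.2. An Index Policy That Matches the Bound

Fix rates $0<\alpha_n\le r_n$. Label the users so that $\alpha_1\ge\dots\ge\alpha_N$, placing nonblocking users before blocking users of the same rate. For a blocking user $n$, let $h_n$ be the number of blocking users $j\le n$ with $\alpha_j=\alpha_n$.

For $0<\varepsilon<1$, consider the index policy with indices
$$I_n(i)=\alpha_ni+(N-n)(\alpha_ni)^\varepsilon, \tag{9}$$
where ties favor the smaller label.

**Proposition 3.** *For every $\eta>0$ there is an $\varepsilon$ such that policy (9) satisfies, for all $x\ge1$,*
$$\bar P(X_n>x)\le\begin{cases}Ce^{-\alpha_nx-x^\varepsilon/C},&n\text{ not critical},\\ Ce^{-r_nx},&n\text{ critical but not blocking},\\ Cx^{\gamma_n+h_n-1+\eta}e^{-r_nx},&n\text{ blocking}.\end{cases}$$
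*The term $\eta$ can be omitted if no $j<n$ has $\alpha_j=\alpha_n$.*

*Proof.* Choose $\varepsilon$ with $N\varepsilon/(1-\varepsilon)<\eta$. We use downward induction on $n$. Call users $j<n$ *senior* and users $j>n$ *junior*. Call a state *clear* if no junior user ranks above $n$.

*Step 1: reduction to clear states.* Suppose that a junior user $j$ ranks above $n$ when $X_n=s$. For large $s$, (9) then implies $\alpha_jX_j\ge\alpha_ns+\frac12(\alpha_ns)^\varepsilon$. The induction hypothesis gives
$$\bar P(X_n=s,\ \text{not clear})\le Ce^{-\alpha_ns-s^\varepsilon/C}. \tag{10}$$
For $n=N$, the left side is zero.

A clear state remains clear until the next delivery to $n$. To see this, take a junior user $j$. If $\alpha_jX_j\le\alpha_nX_n$, this inequality persists and keeps $j$ below $n$. Otherwise, concavity of $u^\varepsilon$ shows that the next increment of $I_j$ is at most that of $I_n$.

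For a set $A$ of states, define
$$\psi_A(s,x)=\sup_{\mathbf x}\,(\beta e^{\alpha_n})^{x-s}\,P_{\mathbf x}\big(\text{no delivery to $n$ in $x-s$ slots, and the final state is in }A\big),$$
where the supremum is over clear initial states with $x_n=s$. Decompose according to the age $s$ at which the state first became clear during the current outage of $n$. If $s>1$, the preceding state is covered by (10). Using (1), we obtain
$$\bar P(X_n=x,\ \mathbf X\in A)\le Ce^{-\alpha_nx}\Big[e^{-x^\varepsilon/C}+\sum_{s=1}^xe^{-s^\varepsilon/C}\psi_A(s,x)\Big]. \tag{11}$$

*Step 2: a supermartingale.* Let $\mathcal T$ be the set of blocking senior users with rate $\alpha_n$. By the labeling, it is empty unless $n$ is blocking. Every senior user $j$ satisfies
$$\beta(1-\mu_j)\le e^{-r_j}\le e^{-\alpha_j}\le e^{-\alpha_n},$$
with equality throughout only if $j\in\mathcal T$.

If $n$ is critical, let $\omega=\beta e^{\alpha_n}=1/q_n$. Otherwise, take $\omega$ slightly larger than $\beta e^{\alpha_n}$. In both cases we can choose numbers $\zeta_j\in(0,1]$ so that
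$$\omega q_n\le1,\qquad \omega(1-\mu_j+\mu_j\zeta_j)\le1\quad(j<n,\ j\notin\mathcal T). \tag{12}$$
For critical $n$, we take $\zeta_j=1-p_n/\mu_j$.

Start from a clear state, and let $L_j$ count the deliveries to $j$ made while $j$ ranks above $n$. Fix a finite set $\Pi$ of ages, with $\Pi=\emptyset$ if $\mathcal T=\emptyset$. After $u$ slots, put
$$Y_u=\omega^u\prod_{j<n,\ j\notin\mathcal T}\zeta_j^{L_j}.$$
Set $Y$ permanently to zero upon a delivery to $n$, or upon a delivery to a user of $\mathcal T$ in a slot with $X_n\notin\Pi$.

In a given slot, condition on the arrivals of the users ranked above $n$. If none of them has a packet, $Y$ is multiplied in mean by $\omega q_n\le1$. Otherwise the channel goes to a senior user $j$ ranked above $n$. For $j\notin\mathcal T$, the mean factor is at most $1$ by (12). For $j\in\mathcal T$, it is $\omega(1-\mu_j)=1$ if $X_n\notin\Pi$, and $\omega$ otherwise. Thus
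$$EY_u\le\omega^{|\Pi|}, \tag{13}$$
and $Y$ is a supermartingale when $\mathcal T=\emptyset$.

*Step 3: counting deliveries.* Let $t_1<\dots<t_l\le x$ be the ages of $n$, within one outage, at which a senior user $j$ has a delivery while ranked above $n$. At age $t_{i+1}$, we have $X_j\le t_{i+1}-t_i$ and $I_j(X_j)\ge\alpha_nt_{i+1}$. Hence
$$t_i\le(1-\alpha_n/\alpha_j)\,t_{i+1}+Ct_{i+1}^\varepsilon .$$
By Lemma A(b,c), $\prod_j\zeta_j^{-L_j}\le Cx^C$ up to age $x$, in all cases.

Suppose that $n$ is blocking. The same lemma gives
$$\prod_j\zeta_j^{-L_j}\le Cx^{\gamma_n}(\log3x)^C .$$
Since $n$ always has a packet, every delivery during its outage goes to a user ranked above it. By Lemma A(c), the set of ages at which users of $\mathcal T$ have deliveries has size at most $C\log\log3x$. It has at most $x^{(h_n-1)/(1-\varepsilon)}(\log3x)^C$ possible values. Summing (13) over these values of $\Pi$ yields, for every $A$,
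$$\psi_A(s,x)\le Cx^{\gamma_n+(h_n-1)/(1-\varepsilon)}(\log3x)^C .$$
The logarithmic factor is absent if no senior user has rate $\alpha_n$. Substituting in (11) and summing over ages proves the blocking case.

If $n$ is not critical, then $\omega>\beta e^{\alpha_n}$, and (13) gives
$$\psi_A(s,x)\le Cx^Ce^{-(x-s)/C}. \tag{14}$$
Since $s^\varepsilon+x-s\ge x^\varepsilon$, the bracket in (11) is at most $Ce^{-x^\varepsilon/C}$. This proves the noncritical case.

*Step 4: critical users with $\lambda_n<1$.* Let $A$ be the set of states in which $n$ is not ranked first. We show that (14) holds for this $A$.

Call a block of $N$ consecutive slots *good* if, in each of them, $B_n=0$ and $Z_l=1$ for all $l\ne n$. This event has a fixed positive probability and is independent of the past. On it, $Y$ is multiplied by at least a fixed positive constant. Since $Y$ is a supermartingale, there is $\rho<1$ with
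$$E\big[Y_{u+N};\ \text{the next block is not good}\ \big|\ \text{first $u$ slots}\big]\le\rho Y_u. \tag{15}$$

Choose $i_0$ with $\min_jI_j(i_0)>\max_jI_j(N)$. Any user $j\ne n$ with age at least $i_0$ at the start of a good block has a delivery in that block. Indeed, each slot serves the highest-ranked user other than $n$, and a served user stays below $j$ until $j$ is served.

If some user $j$ ranks above $n$ when $X_n=x$, then $X_j\ge x/C$. Hence the last $\min\{x-s,\lfloor x/C\rfloor-i_0\}$ slots contain no good block. These slots contain a fixed family of at least $(x-s)/C-C$ disjoint blocks. Applying (15) to each of them, and using $\prod_j\zeta_j^{-L_j}\le Cx^C$, gives (14).

Now (11) yields
$$\bar P(X_n=x,\ n\text{ is not ranked first})\le Ce^{-r_nx-x^\varepsilon/C}.$$
Lemma 1 then gives $\bar P(X_n>k)\le Ce^{-r_nk}$. $\square$

### 5.3. Optimal Tails and the Finite-Cost Criterion

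*Proof of Theorem 2.* Part (a) is Proposition 3 with distinct rates. For a user with $\lambda_n=1$, part (b) is Proposition 2 with $\mathcal H=\{n\}$ and $\mathcal J=\{j:r_j>r_n\}$. For any other user, it follows from $\bar P_T(\hat X_n>x)\ge\frac12e^{-r_nx}$, which holds for $x\le T/2$. $\square$

*Proof of Theorem 3.* Suppose that $F^\pi<\infty$. Then $\bar E_Tc_j(X_j)$ is bounded in $T$, and Markov's inequality gives $\bar P(X_j>x)\le Cx^Ce^{-\alpha_jx}$ for every $j$.

Take $\mathcal H$ as in the theorem. Its users have a common rate $r$ and a common exponent $\gamma$. Put $h=|\mathcal H|$ and $b=\max_{n\in\mathcal H}b_n$. For $n\in\mathcal H$, we have $c_n(i)\ge C^{-1}\sum_{1\le x<i}x^{-b}e^{rx}$. Proposition 2, with $\mathcal J=\{j:\alpha_j>r\}$, gives
$$\sum_{n\in\mathcal H}\bar E_Tc_n(X_n)\ge C^{-1}\sum_{2h\le x\le T/2}x^{\gamma+h-1-b}.$$
Boundedness in $T$ forces $b>\gamma+h$, which is (5).

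Conversely, assume (5), and label blocking users of equal rate in nondecreasing order of $b_n$. Applying (5) to initial segments of each such group gives $b_n>\gamma_n+h_n$ for every blocking user. Choose $\eta$ smaller than all these gaps. By Proposition 3, the series $\sum_ic_n(i)\bar P(X_n\ge i)$ is then bounded uniformly in $T$ for each blocking user. It is bounded for the other critical users because $b_n>1$, and for noncritical users because of the factor $e^{-x^\varepsilon/C}$. $\square$

## 6. Threshold-Type Costs: Whittle's Policy When Condition (R) Fails

**Proposition 4.** *If (R) fails, then $F^W/F^*$ is unbounded over threshold-type costs, and $F^W=\infty$ for some costs satisfying Assumption 1.*

*Proof.* We have $M=1$, and there are users $n\ne j$ with $\lambda_n=1$ and $p_j\ge p_n$. Give all other users zero cost. In the instances below, user $n$ always has a packet and a positive index, so Whittle's policy never serves those users. We may therefore work with two users.

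Apply Proposition 3 with rates $r_j,r_n$ and with $j$ labeled first. For each $\eta>0$, it provides a policy with
$$\bar P(X_j>k)\le Ce^{-r_jk},\qquad \bar P(X_n>k)\le Ck^{\tau+\eta}e^{-r_nk}, \tag{16}$$
where
$$\tau=\begin{cases}\log(1-p_n/\mu_j)/\log(1-r_n/r_j),&p_j>p_n,\\ 1,&p_j=p_n,\ \lambda_j=1,\\ 0,&p_j=p_n,\ \lambda_j<1.\end{cases}$$
All probabilities below refer to Whittle's policy, and no constant depends on $k$.

**Case $\tau>0$.** For large $k$, let $s=\lceil\tau\log k/r_n\rceil$ and $y=e^{-r_ns}/(s+2)$. Take
$$c_j(i)=\mu_j^{-1}e^{r_jk}1_{\{i>k\}},\qquad c_n(i)=y\mu_n^{-1}e^{r_nk}1_{\{i>k\}}.$$
By (16), $F^*\le Ck^\eta$. By (3), $m_j(i)=\sigma_ie^{r_ji}$ and $m_n(i)=y\sigma_ie^{r_ni}$ for $i\le k$, and both indices are constant thereafter. Since $\sigma_{s+u}\le(s+1)\sigma_u$,
$$m_n(s+u)<\sigma_ue^{r_nu},\qquad 1\le u\le k-s. \tag{17}$$

*Frequency of age one.* We claim that
$$\liminf_T\bar P_T(X_n=1)\ge\frac1{Cs}.$$
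For $\beta<1$, the initial slot suffices. For $\beta=1$, there is a constant $u_0$ with $m_n(s+u_0)>m_j(1)$. Once $X_n\ge s+u_0$, two consecutive slots with $Z_j=Z_n=1$ produce a delivery to $n$. Thus every stretch of $s+u_0+2$ slots contains such a delivery with probability at least $(p_jp_n)^2$, which proves the claim.

*The first $s$ slots.* Start from any state with $X_n=1$. By (17) with $u=1$, user $j$ ranks above $n$ in the next $s$ slots. User $n$ therefore has no delivery in them with probability $(\Lambda q_n)^s$, where
$$\Lambda=\frac{1-(1-\lambda_j)p_n}{q_n}>1 .$$

*The next $x=k-s$ slots.* We claim that the outage of $n$ continues through this window with conditional probability at least $x^\tau q_n^x/C$.

Suppose first that $p_j=p_n$ and $\lambda_j=1$. By (17), user $j$ ranks above $n$ until its first delivery in the window. So $n$ has no delivery if exactly one of the $x$ attempts succeeds. This has probability $xp_nq_n^{x-1}$.

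Suppose next that $p_j>p_n$. We use Lemma 3 with $\mathcal H=\{n\}$, $\mathcal J=\{j\}$ and $\alpha_j=r_j$. By (17), in window slots up to $u$, user $j$ ranks above $n$ whenever $X_j\ge(r_nu+\log u)/r_j$.

If $\ell_j(u)>(r_n/r_j)u+D\sqrt u$, user $j$ has therefore ranked first, without a delivery, in the last $\lfloor D\sqrt u-(\log u)/r_j\rfloor$ slots. Under $Q$, a slot in which $j$ ranks first produces a delivery to $j$ with conditional probability $\lambda_j(\mu_j-p_n)/q_n>0$. A union bound over $u$ gives $Q(G)\ge1/2$ for a large $D$ independent of $k$. Lemma 3(b) proves the claim.

Combining the three estimates with (1), we obtain
$$F^W\ge ye^{r_nk}\cdot\frac{\beta^k}{Cs}\,(\Lambda q_n)^s\,k^\tau q_n^{k-s}\ge\frac{\Lambda^s}{Cs^2}.$$
Choose $\eta<\tau\log\Lambda/r_n$. Then $F^W/F^*\to\infty$ as $k\to\infty$.

For infinite cost, give both users critical costs with $b_j=b_n=1+\tau$. They satisfy Assumption 1 and violate (5).

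**Case $\tau=0$.** Write $p,q,r$ for the common parameters. Take $c_j=c/\mu_j$ and $c_n=c/\mu_n$, where $c(1)=0$ and $c$ has increments $\Delta$. The two users then have the same index function. If $k\ge2$ and $\Delta(k)>0$, this function is strictly increasing on $\{1,\dots,k\}$, by (3). Fix such a $k$.

Two consecutive slots with $Z_j=Z_n=1$ produce a delivery to $j$. Hence $\liminf_T\bar P_T(X_j=1<X_n)\ge1/C$.

From a state with $X_j=1<X_n$, consider the following event for each $1\le u\le k-1$. The attempts for $n$ fail $u-1$ times and then succeed, and $Z_j=0$ in the next $k-u$ slots. These events are disjoint, each has probability $pq^{k-1}$, and each leaves $j$ without a delivery for $k$ slots. Therefore
$$\liminf_T\bar P_T(X_j>k)\ge ke^{-rk}/C .$$
Fatou's lemma, and (16) with $\eta=1/2$, now give
$$F^W\ge C^{-1}\sum_{k\ge2}\Delta(k)\,ke^{-rk},\qquad F^*\le C\sum_{k\ge1}\Delta(k)\,k^{1/2}e^{-rk}.$$
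A single increment at a large $k$ makes the ratio arbitrarily large. The choice $\Delta(k)=e^{rk}/k^2$ satisfies Assumption 1 and gives $F^W=\infty$, although $F^*<\infty$. $\square$

*Proof of Theorem 1.* Proposition 1 shows that (a) implies (b). By (2) and Assumption 1, (b) implies both (c) and (d). By Proposition 4, each of (c) and (d) implies (a), and the last assertion holds. $\square$

## 7. Dependence on Model Parameters and Special Cost Functions

### 7.1. Arrival Probability versus Success Probability

By (3), changing $(\lambda_n,\mu_n)$ at fixed $p_n$ only rescales the Whittle index. Its effect on the $N$-user problem can be much larger. Table 2 applies Theorem 3 to the example of Section 1.1.

**Table 2.** Condition for finite optimal average cost when $c_1(i)\asymp4^i/i^2$ and $c_2(i)\asymp2^i/i^b$.

| $(\lambda_1,\mu_1)$ | $(\lambda_2,\mu_2)$ | $\gamma_2$ | $F^*<\infty$ if and only if |
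|---|---|---|---|
| any with $p_1=3/4$ | any with $p_2=1/2$, $\lambda_2<1$ | $0$ | $b>1$ |
| $(3/4,\,1)$ | $(1,\,1/2)$ | $1$ | $b>2$ |
| $(1,\,3/4)$ | $(1,\,1/2)$ | $\log_23$ | $b>1+\log_23$ |

Under the average criterion, suppose that all users are blocking and that the $p_n$ are distinct. The function $p/(-\log(1-p))$ is decreasing, so every term of (4) exceeds $1$. The least reliable user then has $\gamma_n>N-1$.

### 7.2. Subcritical Exponential Costs

Suppose that $c_n(i)\le Ce^{\alpha_ni}$ with $0<\alpha_n<r_n$ for all $n$. Proposition 3 then gives finite cost with a single channel.

This applies to the estimation problem of [10] when all delivery probabilities $\mu_n$ lie in $(0,1)$. There, a process with spectral radius $\varrho_n$ has cost at most a polynomial times $\max\{1,\varrho_n\}^{2i}$. The necessary condition $\max_n\varrho_n^2(1-\mu_n)<1$ of that paper is therefore sufficient for finite optimal cost, without any grouping.

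It also applies for $\beta<1$ under the assumption $\sum_ic_n(i)q_n^i<\infty$ of [1]. That assumption thus always makes the optimal discounted cost finite, although it need not make the optimal average cost finite.

## 8. Discussion

A missing packet and a failed transmission are interchangeable in the single-user growth condition. They differ under channel sharing, because a missing packet is observed in advance and releases the slot. Theorem 1 shows that any amount of randomness in every user's arrivals, or a second channel, gives Whittle's policy a guarantee over all costs satisfying Assumption 1. Theorems 2 and 3 quantify the loss caused by deterministic arrivals on one channel.

The results have three limits. The constant $K$ depends on $N$, $\beta$ and the arrival and success probabilities, and we have not optimized it. Theorem 3 covers exponential-polynomial costs, so a criterion for arbitrary costs when (R) fails remains open. Finally, the restriction $p_n<1$ cannot be dropped from Theorem 1: two users with $p_1=p_2=1$ violate (R), yet Whittle's policy is average-cost optimal for them [6].

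## Appendix A. Counting Geometrically Spaced Deliveries

**Lemma A.** *Fix $0\le\kappa<1$, $0<\varepsilon<1$ and $D\ge1$. There is a constant $C$ such that the following hold for every integer $x\ge1$.*

*(a) Let $\kappa>0$. If $0=t_0<\dots<t_l=x$ and $t_i\ge\kappa t_{i+1}-Dt_{i+1}^\varepsilon$ for all $i<l$, then $l\ge\log x/\log(1/\kappa)-C$.*

*(b) Let $\kappa>0$. If integers $1\le t_1<\dots<t_l\le x$ satisfy $t_i\le\kappa t_{i+1}+Dt_{i+1}^\varepsilon$ for all $i<l$, then $l\le\log x/\log(1/\kappa)+C$.*

*(c) Let $\kappa=0$. Every sequence as in (b) has $l\le C\log\log3x$, and there are at most $x^{1/(1-\varepsilon)}(\log3x)^C$ such sequences.*

*Proof.* (a) Choose $t^*\ge1$ such that $f(t)=\kappa t-Dt^\varepsilon$ is increasing and at least $\kappa t/2$ on $[t^*,\infty)$. Put $u_0=x$ and $u_{i+1}=f(u_i)$, stopping at the first index $i^*$ with $u_{i^*}<t^*$. By induction, $t_{l-i}\ge u_i>0$ for $i\le i^*$, so $l>i^*$.

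Since $u_{i+1}\le\kappa u_i$, we have $\sum_{i<i^*}u_i^{\varepsilon-1}\le C$. Summing the inequalities
$$\log u_{i+1}\ge\log u_i+\log\kappa-Cu_i^{\varepsilon-1}$$
gives $\log t^*>\log x-i^*\log(1/\kappa)-C$.

(b) Choose $t^*$ such that $Dt^\varepsilon\le(1-\kappa)t/2$ for $t\ge t^*$. After discarding at most $t^*$ terms, we may assume $t_1\ge t^*$. Then $t_i\le\frac{1+\kappa}2t_{i+1}$, so $\sum_it_i^{\varepsilon-1}\le C$. Now sum the inequalities
$$\log t_i\le\log t_{i+1}+\log\kappa+(D/\kappa)\,t_{i+1}^{\varepsilon-1}.$$

(c) Put $D'=D^{1/(1-\varepsilon)}$. By induction, $t_{l-i}\le D'x^{\varepsilon^i}$. This is at most $2D'$ once $i\ge C\log\log3x$, and at most $2D'$ terms can be that small. This proves the bound on $l$. The number of sequences of length $l$ is at most
$$\prod_{i<l}D'x^{\varepsilon^i}\le(D')^l\,x^{1/(1-\varepsilon)}.$$
Summing over the possible lengths completes the proof. $\square$
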